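\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\bA{\mathbf{A}}
\def\bv{\mathbf{v}}
\def\E{\mathbb{E}}
\title{Social Learning Beats the Weighted Capacity\\ in Distributed Probabilistic Bisection Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study distributed probabilistic bisection, in which networked agents locate a target by alternating noisy median queries with averaging of log-beliefs. The beliefs at the target were known to grow with exponent at least $K$, the centrality-weighted mean of the agents' channel capacities. We prove an explicit lower bound that is strictly larger than $K$ on every strongly connected aperiodic network of $N\ge2$ agents, and we give upper bounds. The new bound is asymptotically exact in two regimes: on any fixed network at high noise, and on large complete graphs of identical agents at any noise level. In the first regime, doubly stochastic weights give the rate $(2-1/N)K$ to leading order. We also show that the mean squared error decays exponentially, and we find the almost sure exponent of the estimation error in both regimes.
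\end{abstract}

\section{Introduction}

We study how fast a network of $N$ agents can locate a point $X^*\in[0,1]$ from noisy binary answers. In the algorithm of Tsiligkaridis and Tsiligkaridis \cite{TT}, every agent asks whether $X^*$ lies to the left of the median of its belief. It applies Bayes' rule to the answer and then takes a weighted geometric mean of its neighbors' beliefs. The main theorem of \cite{TT} states that each belief at $X^*$ grows with exponent at least $K=\sum_jv_jC_j$, where $v_j$ is the eigenvector centrality of agent $j$ and $C_j$ is the capacity of its channel. For identical agents, $K$ is just the rate of an agent working alone. The simulations in \cite{TT} show a slope above $K$, and the decay rate of the mean squared error (MSE) is left open there.

Geometric averaging is well understood for finitely many hypotheses and fixed observation laws \cite{Lalitha,Nedic}. A recent paper \cite{T26} allows adaptive queries and bounds the error in terms of the information that they collect. It also assumes finitely many hypotheses, and lists the continuous case as open. Decentralized bisection with arithmetic averaging is studied in \cite{TSH}.

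The single-agent algorithm is due to Horstein \cite{Horstein}. For a random target, Shayevitz and Feder \cite{SF} proved that it achieves capacity, and Waeber et al.\ \cite{Waeber} proved exponential decay of its mean error. Geometric convergence for a fixed target is shown in \cite{FHW} for a conservative update, and in \cite{ICML} for the standard one. To our knowledge, $K$ remains the best rate guarantee for the algorithm of \cite{TT}.

This paper sharpens the analysis without changing the algorithm. First, we replace $K$ by an explicit rate $K+\Gamma$ with $\Gamma>0$. Second, we prove exponential decay of the MSE, uniformly in the target. Third, we derive upper bounds, which show that the true rate at high noise is $\sum_jv_j(2-v_j)C_j$ to leading order. Finally, we transfer these rates from the beliefs to the estimates.

\section{Problem Formulation}

The target $X^*\in[0,1]$ is fixed. The $N\times N$ matrix $\bA$, $N\ge2$, is stochastic, irreducible and aperiodic, with stationary distribution $\bv$. We write $A^m_{ij}$ for the entries of $\bA^m$ and $A^m_i$ for its $i$th row. The rows converge to $\bv$ geometrically, so
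\[
\tau=\sum_{m\ge1}\max_i\sum_j|A^m_{ij}-v_j|<\infty .
\]

Agent $j$ holds a density $p_{j,t}$ with CDF $F_{j,t}$. For a density $q$ and a set $J$, we write $q(J)=\int_Jq$. The priors $p_{j,0}$ take values in $(0,\infty)$. We call them \emph{regular} if they are bounded away from $0$ and $\infty$, as uniform priors are. The responses received by agent $j$ are wrong with probability $\epsilon_j\in(0,1/2)$, independently across agents and time.

\begin{algorithm}[h]
\caption{Distributed probabilistic bisection \cite{TT}: round $t$}
\begin{algorithmic}[1]
\STATE Each agent $j$ sets $\hat X_{j,t}=F_{j,t}^{-1}(1/2)$ and receives a noisy copy $Y_{j,t+1}$ of $I(X^*\le\hat X_{j,t})$.
\STATE It forms the density $\tilde p_{j,t}=2l_{j,t}\,p_{j,t}$, where $l_{j,t}(x)=1-\epsilon_j$ if $I(x\le\hat X_{j,t})=Y_{j,t+1}$, and $l_{j,t}(x)=\epsilon_j$ otherwise.
\STATE Each agent $i$ adopts the density $p_{i,t+1}\propto\prod_j\tilde p_{j,t}^{\,A_{ij}}$.
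\end{algorithmic}
\end{algorithm}

Rates are in nats, except in Table~\ref{tab}. Let $\xi_{j,t}=1$ if $Y_{j,t+1}$ is correct and $\xi_{j,t}=-1$ otherwise. Define
\[
\delta_j=1-2\epsilon_j=\E\xi_{j,t},\qquad \lambda_j=\ln\frac{1-\epsilon_j}{\epsilon_j},\qquad D_j=\delta_j\lambda_j,\qquad C_j=\E\ln(1+\delta_j\xi_{j,t}),
\]
and put $\delta=\max_j\delta_j$ and $\lambda=\max_j\lambda_j$. Here $C_j$ is the capacity of the binary symmetric channel, and $K=\sum_jv_jC_j$. \emph{High noise} means $\delta\to0$.

Let $W_{j,t}$ be the one of $[0,\hat X_{j,t}]$ and $(\hat X_{j,t},1]$ that does not contain $X^*$. Then $p_{j,t}(W_{j,t})=1/2$. The factor $2l_{j,t}$ equals $1-\delta_j\xi_{j,t}$ on $W_{j,t}$ and $1+\delta_j\xi_{j,t}$ elsewhere.

For a probability vector $a$ and positive densities $q=(q_1,\dots,q_N)$, define
\[
H(a;q)=-\ln\int_0^1\prod_jq_j^{a_j},\qquad q^a=e^{H(a;q)}\prod_jq_j^{a_j}.
\]
By H\"older's inequality, $H$ is nonnegative and concave in $a$. As is standard in social learning \cite{Lalitha,Nedic,T26}, we compare the agents with the pooled belief $\pi_t=p_t^{\bv}$, where $p_t=(p_{1,t},\dots,p_{N,t})$. Since $\bv\bA=\bv$,
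\begin{equation}\label{eq:pi}
\pi_{t+1}(x)\propto\pi_t(x)\prod_je^{-\theta_{j,t}I(x\in W_{j,t})},\qquad \theta_{j,t}=v_j\lambda_j\xi_{j,t},
\end{equation}
so that $|\ln(\pi_{t+1}/\pi_t)|\le\lambda$. For the same reason,
\begin{equation}\label{eq:gain}
\sum_iv_i\ln p_{i,t+1}(x)=\sum_jv_j\ln p_{j,t}(x)+\sum_jv_j\ln 2l_{j,t}(x)+G_t,\qquad G_t=\sum_iv_iH(A_i;\tilde p_t)\ge0 .
\end{equation}

We write $\E_t$ for expectation given the first $t$ rounds, and $\Delta Q_t=Q_{t+1}-Q_t$. The \emph{martingale strong law} states that $(Q_t-\sum_{k<t}\E_k\Delta Q_k)/t\to0$ almost surely (a.s.) for every adapted process with bounded increments. The \emph{oscillation} of a function is its supremum minus its infimum. If the log-ratio of two densities has oscillation at most $\omega$, then their log-odds for any set differ by at most $\omega$. Their masses for that set therefore differ by at most $\omega/4$.

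\section{Performance Analysis}

We bound the lower and upper learning rates
\[
R_-=\liminf_{t\to\infty}\frac{\ln p_{i,t}(X^*)}{t},\qquad R_+=\limsup_{t\to\infty}\frac{\ln p_{i,t}(X^*)}{t}.
\]
The result of \cite{TT} is $R_-\ge K$. The following lemma shows that neither rate depends on $i$.

\begin{lemma}\label{lem:pool}
(a) The sequences $\ln(p_{i,t}(X^*)/\pi_t(X^*))$ and $H(\bv;p_t)$ are bounded by nonrandom constants.

(b) For regular priors, $\ln(p_{i,t}/\pi_t)$ has oscillation at most $\tau\lambda+o(1)$, uniformly in the responses and in $X^*$. Hence there is $c_0\in(0,1/2]$ such that $2c_0\le p_{i,t}/\pi_t\le1/(2c_0)$ for all $i,t$. In particular, both sides of $\hat X_{i,t}$ have $\pi_t$-mass at least $c_0$.
\end{lemma}

\begin{proof}
Unrolling the algorithm gives
\[
p_{i,t}(x)\propto\prod_jp_{j,0}(x)^{A^t_{ij}}\exp\Big(-\sum_{m=1}^t\sum_jA^m_{ij}\lambda_j\xi_{j,t-m}I(x\in W_{j,t-m})\Big).
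\]
Write the exponent as $\psi_t+r_{i,t}$, where $\psi_t$ has $v_j$ in place of $A^m_{ij}$. Then $|\psi_t|\le\lambda t$, and both $|r_{i,t}|$ and the oscillation of $r_{i,t}$ are at most $\tau\lambda$. Also $\pi_t\propto e^{\psi_t}\prod_jp_{j,0}^{v_j}$. This proves (b).

For (a), let $\Lambda_t(a)=\ln\int e^{\psi_t}\prod_jp_{j,0}^{a_j}$. This function is convex on the simplex, and $|\Lambda_t|\le\lambda t+|\ln\int\min_jp_{j,0}|$. It is therefore Lipschitz, with constant $O(1+t)$, on a fixed neighborhood of the interior point $\bv$. Since $A^t_i\to\bv$ geometrically, $\Lambda_t(A_i^t)-\Lambda_t(\bv)$ is bounded. Thus
\[
\ln\frac{p_{i,t}(X^*)}{\pi_t(X^*)}=\sum_j(A^t_{ij}-v_j)\ln p_{j,0}(X^*)+O(1)=O(1).
\]
The $\bv$-average of the left side is $-H(\bv;p_t)$.
\end{proof}

\subsection{A larger lower bound}

The bound $K$ follows from \eqref{eq:gain} by dropping $G_t$. This term measures how much the pooled beliefs disagree; it is the ambiguity term of a logarithmic opinion pool \cite{Heskes}. We show that independent errors create disagreement at a definite rate, and that all of it eventually enters $G_t$.

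For $a,s\in(0,1]$, define
\[
M_j^\pm(a)=\big[(1-\epsilon_j)(1\pm\delta_j)^a+\epsilon_j(1\mp\delta_j)^a\big]^{1/a},\qquad
g_j(s,a)=-s\ln\frac{M_j^+(a)^{1/s}+M_j^-(a)^{1/s}}{2}.
\]
Thus $M_j^\pm(a)$ is the power mean of order $a$ of $1\pm\delta_j\xi_{j,t}$. At $a=0$ we use the geometric mean.

\begin{theorem}\label{thm:lower}
For every target and all positive priors, a.s.
\[
R_-\ge K+\Gamma,\qquad \Gamma=\sup_{0<s\le1}\Gamma(s),\qquad
\Gamma(s)=\sum_{m\ge1}s(1-s)^{m-1}\sum_{i,j}v_iA^m_{ij}\,g_j(s,A^m_{ij}).
\]
Moreover, $\Gamma\ge\Gamma(1)=\sum_{i,j}v_iA_{ij}\,g_j(1,A_{ij})>0$.
\end{theorem}

\begin{proof}
Fix $s$ and a probability vector $a$. Let $M_j(x)$ equal $M_j^-(a_j)$ on $W_{j,t}$ and $M_j^+(a_j)$ elsewhere. Then
\begin{align*}
\E_tH(a;\tilde p_t)-H(a;p_t)&=-\E_t\ln\int p_t^a\prod_j(2l_{j,t})^{a_j}\\
&\ge-\ln\int p_t^a\prod_jM_j^{a_j}\\
&\ge-s\ln\int p_t^a\prod_jM_j^{a_j/s}
=-sH(a;p_t)-s\ln\int\prod_j\big(p_{j,t}M_j^{1/s}\big)^{a_j}.
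\end{align*}
The first inequality uses Jensen's inequality and the independence of the $\xi_{j,t}$. The second is Jensen's inequality for the power $1/s\ge1$. Apply H\"older's inequality to the last integral. Since $p_{j,t}(W_{j,t})=1/2$, we obtain
\begin{equation}\label{eq:create}
\E_tH(a;\tilde p_t)\ge(1-s)H(a;p_t)+\sum_ja_jg_j(s,a_j).
\end{equation}

Next, put $H_m(q)=\sum_iv_iH(A_i^m;q)$, so that $H_0=0$. For $m\ge1$, the averaging step gives
\[
\prod_kp_{k,t+1}^{A^{m-1}_{ik}}=\exp\Big(\sum_kA^{m-1}_{ik}H(A_k;\tilde p_t)\Big)\prod_j\tilde p_{j,t}^{\,A^m_{ij}}.
\]
Integrate, take logarithms and average over $i$ with weights $v_i$. The result is
\begin{equation}\label{eq:transfer}
H_m(\tilde p_t)=G_t+H_{m-1}(p_{t+1}).
\end{equation}

Define $P_t=\sum_{m\ge1}s(1-s)^mH_m(p_t)$. Concavity of $H$ and $\sum_iv_iA_i^m=\bv$ give $0\le P_t\le H(\bv;p_t)$. Take $a=A_i^m$ in \eqref{eq:create}, multiply by $v_is(1-s)^{m-1}$, and sum over $i$ and $m$. By \eqref{eq:transfer},
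\[
\E_t[G_t+P_{t+1}]\ge P_t+\Gamma(s).
\]
By \eqref{eq:gain}, the process $Q_t=\sum_iv_i\ln p_{i,t}(X^*)+P_t$ therefore satisfies $\E_t\Delta Q_t\ge K+\Gamma(s)$. By Lemma~\ref{lem:pool}(a), $Q_t$ stays within a constant of $\ln\pi_t(X^*)$ and of each $\ln p_{i,t}(X^*)$. In particular its increments are bounded, and the martingale strong law gives $R_-\ge K+\Gamma(s)$ a.s. Now let $s$ run through a sequence along which $\Gamma(s)\to\Gamma$.

Finally, $M_j^\pm(a)$ is strictly increasing in $a$, and $M_j^\pm(1)=1\pm\delta_j^2$. So $g_j(1,a)$ is strictly decreasing, with $g_j(1,1)=0$. Some $A_{ij}$ lies in $(0,1)$, since otherwise $\bA$ would be a cyclic permutation of period $N\ge2$. Hence $\Gamma(1)>0$.
\end{proof}

For identical agents, Theorem~\ref{thm:lower} proves that collaboration is strictly faster than isolation. Dropping the index $j$, if all weights are at most $\alpha$, then
\begin{equation}\label{eq:homog}
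R_-\ge C+g(1,\alpha),\qquad \lim_{\alpha\to0}\,[C+g(1,\alpha)]=L:=\ln\frac{2}{1+e^{-D}} .
\end{equation}
The limit follows from $\ln M^+(0)=C$ and $\ln M^-(0)=C-D$.

The value $L$ cannot be improved at any noise level. Indeed, if all rows of $\bA$ equal $\bv$, then the agents share one belief and one query from time $1$ on. By \eqref{eq:pi}, the increments of $\ln\pi_t(X^*)$ are then i.i.d., and
\begin{equation}\label{eq:complete}
R_-=R_+=\E\ln\frac{2}{1+\exp(-\sum_j\theta_{j,0})}.
\end{equation}
For identical agents and $v_j=1/N$, this tends to $L$ as $N\to\infty$.

\subsection{Mean squared error}

A large density at $X^*$ does not by itself place the median near $X^*$. Following Frazier et al.\ \cite{FHW}, we compare the masses near to and far from the target on one side of it. We combine this comparison with two other quantities to obtain a process with uniformly negative drift.

We need one elementary inequality. Suppose a density gives mass $u$ to $(X^*,1]$ and mass $w$ to $(z,1]$. Multiply it by $e^{\omega I(x>z)}$, with $\omega\ge0$, and renormalize. The new mass $u'$ of $(X^*,1]$ satisfies
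\begin{equation}\label{eq:shift}
u'-u=\frac{(e^\omega-1)(\min(u,w)-uw)}{1+(e^\omega-1)w}\ge(1-e^{-\omega})\,u(1-u)\,w(1-w).
\end{equation}
A response $Y_{j,t+1}=0$ acts in this way in \eqref{eq:pi}, with $z=\hat X_{j,t}$ and $\omega=v_j\lambda_j$. From now on, $u_t=\pi_t((X^*,1])$.

\begin{lemma}\label{lem:drift}
For regular priors, there are $c_1,c_2>0$ with the following property. Whenever $0\le X^*<x<1$, there is an adapted process $\Psi_t$ such that, with $J=(X^*,x]$:
\begin{enumerate}
\item[(a)] $|\Delta\Psi_t|\le c_2$ and $\E_t\Delta\Psi_t\le-c_1$;
\item[(b)] $\Psi_t\le c_2(1-\ln\pi_t(J))$;
\item[(c)] $\Psi_t\ge-c_2$ if $\hat X_{i,t}>x$ for some $i$.
\end{enumerate}
The mirror statement holds to the left of $X^*$.
\end{lemma}

\begin{proof}
First consider $\ell_t=\ln(\pi_t((x,1])/\pi_t(J))$, whose increments are at most $\lambda$ in size. Put $B_j=e^{-\theta_{j,t}}$. Since $\E e^{-\lambda_j\xi_{j,t}}=1$ and $0<v_j<1$, we have $\E B_j<1$. Apply the factors in \eqref{eq:pi} one at a time, and let $q$ be the density before the $j$th factor. If $W_{j,t}$ is the left side of the query, $\ell$ does not change. Otherwise there are two cases.
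\begin{itemize}
\item If $\hat X_{j,t}\ge x$, the change is $\ln(1-w+wB_j)$, where $w=q((\hat X_{j,t},1])/q((x,1])$.
\item If $X^*\le\hat X_{j,t}<x$, the change is $-\ln(1-w+w/B_j)\le w\ln B_j$, where $w=q((X^*,\hat X_{j,t}])/q(J)$.
\end{itemize}
In both cases the change is at most $w(B_j-1)$, and $w$ does not depend on $B_j$. So $\E_t\Delta\ell_t\le0$ always. If $u_t>1-c_0/2$, then Lemma~\ref{lem:pool}(b) gives $\hat X_{1,t}>X^*$ and $w\ge c_0/2$ for the first factor. In that case $\E_t\Delta\ell_t\le-\beta$, where $\beta=c_0(1-\E B_1)/2>0$.

Second, suppose $u_t\le1-c_0/2$. With conditional probability at least $\prod_j\epsilon_j$, all responses are $0$. On that event, \eqref{eq:shift} gives $u_{t+1}\ge u_t[1+(1-e^{-v_1\lambda_1})c_0^2/4]$. Hence $\E_tu_{t+1}^d\ge2u_t^d$ for a sufficiently large constant $d$.

Third, let
\[
z_t=\ln\int_{X^*}^1\prod_ip_{i,t}^{v_i}=\ln u_t-H(\bv;p_t)\le0 .
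\]
Its increments are bounded by $b_0=\lambda-\ln(2c_0)$. If $u_t<c_0$, all queries lie strictly to the left of $X^*$. Then $2l_{j,t}=1+\delta_j\xi_{j,t}$ on $(X^*,1]$, and \eqref{eq:gain} gives $\E_t\Delta z_t\ge K$.

Now set $\kappa=c_0^d/(2b_0)$ and
\[
\Psi_t=\ell_t-\tfrac{\beta}{4}\,(u_t^d+\kappa z_t).
\]
The drift of $u_t^d+\kappa z_t$ is at least $\kappa K$ if $u_t<c_0$, and at least $c_0^d/2$ if $c_0\le u_t\le1-c_0/2$. If $u_t>1-c_0/2$, it is at least $-2$, while the drift of $\ell_t$ is at most $-\beta$. This proves (a). Part (b) follows from $\ell_t\le-\ln\pi_t(J)$ and $-z_t\le-\ln\pi_t(J)-\ln(2c_0)$. If $\hat X_{i,t}>x$, then $\pi_t((x,1])\ge c_0$, so $\Psi_t\ge\ln c_0-1$. This proves (c).

The argument does not depend on the convention for a query at $X^*$ itself, so it also applies after reflection.
\end{proof}

\begin{theorem}\label{thm:mse}
For regular priors, there are $c_3,c_4>0$ such that, for all $t$,
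\[
\sup_{X^*\in[0,1]}\E\max_i(\hat X_{i,t}-X^*)^2\le c_3e^{-c_4t}.
\]
In particular, $\hat X_{i,t}\to X^*$ a.s.
\end{theorem}

\begin{proof}
Fix $t$, and put $\gamma=c_1/(2c_2)$ and $x=X^*+e^{-\gamma t}$. If $x\ge1$, no estimate exceeds $x$. Otherwise, Lemma~\ref{lem:drift}(b) gives $\Psi_0\le c_1t/2+O(1)$. By parts (a) and (c), an estimate can exceed $x$ at time $t$ only if the martingale part of $\Psi$ has risen by at least $c_1t/2-O(1)$. By the Azuma--Hoeffding inequality, this has exponentially small probability, uniformly in $X^*$. The left side is treated in the same way. Outside these two events all errors are at most $e^{-\gamma t}$, and they never exceed $1$. The resulting bound is summable in $t$, which gives a.s.\ convergence.
\end{proof}

\subsection{Upper bounds and the rate at high noise}

Define
\[
K^*=\sum_jv_j(2-v_j)C_j,\qquad U=\frac12\sum_jv_jD_j,\qquad \alpha_m=\max_{i,j}A^m_{ij}.
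\]

\begin{theorem}\label{thm:upper}
Let the priors be regular and let $X^*\in(0,1)$. Then $R_+\le U$ a.s. There is also an absolute constant $c$ such that, if $\delta\le1/2$, then a.s.
\begin{equation}\label{eq:exact}
K^*-c(1+\tau)\delta K\le K+\Gamma\le R_-\le R_+\le K^*+c(1+\tau)\delta K,
\end{equation}
and, for every $m\ge1$,
\begin{equation}\label{eq:double}
(2-\alpha_m-c\delta\sqrt m)K\le R_-\le R_+\le(2+c\delta^2)K.
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:mse}, there is a.s.\ an $\eta>0$ such that all queries lie in $(\eta,1-\eta)$. If $x\le\eta$ and $x'\ge1-\eta$, then exactly one of $x,x'$ lies in each $W_{j,k}$. So \eqref{eq:pi} gives
\[
\frac{\pi_t(X^*)^2}{\pi_t(x)\pi_t(x')}=\frac{\pi_0(X^*)^2}{\pi_0(x)\pi_0(x')}\exp\Big(\sum_{k<t}\sum_j\theta_{j,k}\Big).
\]
Multiplying by $\pi_t(x)\pi_t(x')$ and integrating over such $x,x'$ yields
\[
\eta^2\pi_t(X^*)^2\le\mathrm{const}\cdot\exp\Big(\sum_{k<t}\sum_j\theta_{j,k}\Big).
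\]
Since $\E\theta_{j,k}=v_jD_j$, the law of large numbers gives $R_+\le U$.

From here on $\delta\le1/2$, and all implied constants are absolute. By Taylor expansion, each of $\delta_j^2/2$, $\lambda_j^2/8$ and $D_j/4$ equals $C_j(1+O(\delta_j^2))$. The upper bound in \eqref{eq:double} follows from $R_+\le U$.

For the lower bounds, write $1\pm\delta_j\xi_{j,t}=(1-\delta_j^2)^{1/2}e^{\pm\lambda_j\xi_{j,t}/2}$. Hoeffding's lemma gives
\[
\ln M_j^\pm(a)\le-\frac{\delta_j^2}{2}\pm\frac{D_j}{2}+\frac{a\lambda_j^2}{8}.
\]
Since $\ln\cosh y\le y^2/2$, it follows that
\[
g_j(s,a)\ge\frac{\delta_j^2}{2}-\frac{a\lambda_j^2}{8}-\frac{D_j^2}{8s}\ge\big(1-a-O(\delta^2/s)\big)C_j .
\]
Therefore
\begin{equation}\label{eq:expand}
K+\Gamma(s)\ge2K-\sum_{n\ge1}s(1-s)^{n-1}\sum_jC_j\sum_iv_i(A^n_{ij})^2-O(\delta^2/s)K .
\end{equation}
The innermost sum is at most $v_j\max_iA^n_{ij}$. Using $\max_iA^n_{ij}\le v_j+\max_i|A^n_{ij}-v_j|$, the series in \eqref{eq:expand} is at most $\sum_jv_j^2C_j+s\tau K$. The choice $s=\delta$ gives the lower bound in \eqref{eq:exact}. Since $\alpha_n$ is nonincreasing, the series is also at most $(\alpha_m+ms)K$. The choice $s=\delta/\sqrt m$ gives the lower bound in \eqref{eq:double}.

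It remains to prove the upper bound in \eqref{eq:exact}. By \eqref{eq:pi}, $\Delta\ln\pi_t(X^*)=f(\theta_{1,t},\dots,\theta_{N,t})$, where
\[
f(y)=-\ln\int\pi_t(x)\exp\Big(-\sum_jy_jI(x\in W_{j,t})\Big)dx .
\]
This function is concave, with $f(0)=0$, $\partial_jf=q_j$ and $\partial_j^2f=-q_j(1-q_j)$. Here $q_j$ is the mass of $W_{j,t}$ under the normalized integrand. For large $t$ and $y$ in the box $|y_j|\le v_j\lambda_j$, the log-ratio of this integrand to $p_{j,t}$ has oscillation at most $(\tau+2)\lambda$. Hence
\[
|q_j-\tfrac12|\le b:=\min\{\tfrac12,(\tau+2)\lambda/4\},\qquad \partial_j^2f\le-(\tfrac14-b^2).
\]
Replace the independent variables $\theta_{j,t}$ by their means one at a time, using this curvature bound. Then bound $f$ by its tangent plane at $0$. This gives
\[
\E_t\Delta\ln\pi_t(X^*)\le\Big(\frac12+b\Big)\sum_jv_jD_j-\frac{1-4b^2}{8}\sum_jv_j^2\lambda_j^2(1-\delta_j^2)=K^*+O(b+\delta^2)K .
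\]
Since $b=O((1+\tau)\delta)$, the martingale strong law finishes the proof.
\end{proof}

By \eqref{eq:exact}, Theorem~\ref{thm:lower} is asymptotically exact on every fixed network as $\delta\to0$. For doubly stochastic $\bA$ we have $K^*=(2-1/N)K$. The bound \eqref{eq:double} does not involve $\tau$, so it also covers large networks that mix slowly. For example, on a cycle with self-loops and weights $1/3$, it gives $R_\pm/K\to2$ as $N\to\infty$ and $\delta\to0$ at any relative speed.

\subsection{The exponent of the estimation error}

Let $\rho_i=\liminf_{t\to\infty}-t^{-1}\ln|\hat X_{i,t}-X^*|$, and put $S_j=2\sum_{k:A_{jk}>0}\epsilon_k$.

\begin{theorem}\label{thm:error}
Let the priors be regular and let $X^*\in(0,1)$. Then a.s., for every $i$,
\[
R_--\sum_j\frac{v_jD_j}{\sqrt{S_j}}\le\rho_i\le R_- .
\]
For fixed $\bA$ and $\delta\to0$, we also have $\rho_i=(1+O(\delta))K^*$ a.s., with an implied constant depending only on $\bA$.
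\end{theorem}

\begin{proof}
Fix $\eta>0$. Say that agent $j$ has a \emph{near hit} at time $t$ if $|F_{j,t}(X^*)-1/2|\le\eta$. Let $N_j(t)$ count its near hits before time $t$, and let $\nu_j=\limsup_tN_j(t)/t$.

\emph{Step 1: only near hits slow the estimates.} We show that a.s.
\begin{equation}\label{eq:loss}
\rho_i\ge r:=R_--\sum_jv_jD_j\nu_j .
\end{equation}
For integers $n$ with $X^*+e^{-n}<1$, let $J_n=(X^*,X^*+e^{-n}]$, and let $\Psi^{(n)}$ be the process from Lemma~\ref{lem:drift}. Let $\sigma_n$ be the first time at which $\pi_t(J_n)>2c_0\eta$. Put $w_{j,k}=\pi_k(W_{j,k}\cap J_n)/\pi_k(J_n)$. By \eqref{eq:pi} and Jensen's inequality,
\[
\Delta\ln\frac{\pi_k(J_n)}{\pi_k(X^*)}\ge-\sum_j\theta_{j,k}w_{j,k}.
\]
If $w_{j,k}>0$, then $\hat X_{j,k}$ lies in the closure of $J_n$. For $k<\sigma_n$ this is a near hit, by Lemma~\ref{lem:pool}(b). Summing, we find for $t\le\sigma_n$ that
\begin{equation}\label{eq:mass}
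\ln\pi_t(J_n)\ge\ln\pi_t(X^*)-n-\sum_jv_jD_jN_j(t)-V^{(n)}_t-O(1).
\end{equation}
Here $V^{(n)}_t=\sum_{k<t}\sum_j(\theta_{j,k}-v_jD_j)w_{j,k}$ is a martingale with increments bounded by $2\lambda$. By the Azuma--Hoeffding inequality and the Borel--Cantelli lemma, a.s.\ for all large $t$, all $k\le t$ and all $n\le t^2$,
\begin{equation}\label{eq:azuma}
|V_k^{(n)}|\le t^{2/3},\qquad \Psi^{(n)}_t\le\Psi^{(n)}_k-c_1(t-k)+t^{2/3}.
\end{equation}

Work on this event. We may assume $r>0$, since $\rho_i\ge0$. Fix $\zeta\in(0,1/2)$, and take $n=\lfloor(1-2\zeta)rt\rfloor$ with $t$ large. If $\sigma_n>(1-\zeta)t$, then the right side of \eqref{eq:mass} at time $\lfloor(1-\zeta)t\rfloor$ is at least $\zeta rt-o(t)>0$, which is impossible. So $\sigma_n\le(1-\zeta)t$. By Lemma~\ref{lem:drift}(b), $\Psi^{(n)}_{\sigma_n}$ is bounded above by a constant. Then \eqref{eq:azuma} gives $\Psi^{(n)}_t<-c_2$, and Lemma~\ref{lem:drift}(c) gives $\hat X_{i,t}\le X^*+e^{-n}$. The same argument applies on the left. Letting $\zeta\to0$ proves \eqref{eq:loss}.

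\emph{Step 2: near hits at large degree.} We use Erd\H{o}s's antichain argument \cite{Erdos}, together with a Bernoulli decomposition (compare \cite{AGKW}). Given the first $t$ rounds, $p_{j,t+1}$ is a function of the vector $(Y_{k,t+1}:A_{jk}>0)$. For every value of this vector, $p_{j,t+1}\ge2c_0e^{-\lambda}\pi_t$. So $p_{j,t+1}$ gives mass at least $2c_0^2e^{-\lambda}$ to both sides of each $\hat X_{k,t}$.

Switching $Y_{k,t+1}$ from $1$ to $0$ acts on $p_{j,t+1}$ as in \eqref{eq:shift}, with $\omega=2A_{jk}\lambda_k$. If $F_{j,t+1}(X^*)\in[1/4,3/4]$, one switch lowers it by at least a constant $c_5>0$, and further switches cannot raise it. Choose $\eta<\min(1/4,c_5/2)$. The vectors that produce a near hit then form an antichain.

We may generate $Y_{k,t+1}$ as a fair coin with probability $2\epsilon_k$, and as the true answer otherwise. Condition on which entries of the vector are coins, and let $T$ be their number. Sperner's theorem states that an antichain in $\{0,1\}^T$ has at most $\binom{T}{\lfloor T/2\rfloor}$ elements, and this is at most $2^T/\sqrt{T+1}$. Moreover,
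\[
\E\frac1{T+1}=\int_0^1\prod_{k:A_{jk}>0}(1-2\epsilon_kz)\,dz\le\frac{1-e^{-S_j}}{S_j}=:h_j^2 .
\]
So the conditional probability of a near hit is at most $h_j<\min(1,S_j^{-1/2})$. The martingale strong law gives $\nu_j\le h_j$, and \eqref{eq:loss} gives the first lower bound.

\emph{Step 3: the upper bound.} Keep $\eta$ as in Step 2, and let $I_n=\{x\in[0,1]:|x-X^*|\le e^{-n}\}$. Since $\E e^{-\theta_{j,t}}<1$, the ratio $\pi_t(I_n)/\pi_t(X^*)$ is a nonnegative supermartingale. Its initial value is $O(e^{-n})$. By the maximal inequality and Borel--Cantelli, a.s.\ for all large $n$ it never exceeds $n^2e^{-n}$.

Since $h_i<1$, a.s.\ every interval $[t,t+\sqrt t]$ with $t$ large contains a time $t'$ at which agent $i$ has no near hit. Put $n=\lfloor-\ln|\hat X_{i,t'}-X^*|\rfloor$, which tends to infinity by Theorem~\ref{thm:mse}. Then
\[
2c_0\eta\le\pi_{t'}(I_n)\le n^2e^{-n}\pi_{t'}(X^*)\le n^2e^{-n+\lambda\sqrt t}\,\pi_t(X^*).
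\]
Taking $t$ along a sequence that attains $R_-$ gives $\rho_i\le R_-$.

\emph{Step 4: near hits at high noise.} Now take $\eta=\delta$. In this step, $\delta$ is small, $t$ is large, and all constants depend only on $\bA$. By Lemma~\ref{lem:pool}(b), there is $c_6$ such that $|\pi_t(W_{j,t})-1/2|\le c_6\delta$, and such that any near hit implies $|u_t-1/2|\le c_6\delta$. Assume $c_6\delta\le1/4$.

By \eqref{eq:pi}, $|\Delta u_t|\le\lambda/4\le\delta$ and
\[
\Delta u_t=-\sum_j\theta_{j,t}\big[\pi_t(W_{j,t}\cap(X^*,1])-u_t\pi_t(W_{j,t})\big]+O(\lambda^2).
\]
Hence $\E_t\Delta u_t=O(\delta^2)$. All responses are $0$ with conditional probability at least $4^{-N}$. If this happens when $|u_t-1/2|\le c_6\delta$, then $\Delta u_t\ge c_7\delta$ for some $c_7>0$. This follows from \eqref{eq:shift}, applied first to an agent with $\delta_j=\delta$.

We finish with a discrete form of Tanaka's local time argument. The function $\varphi(u)=\sqrt{(u-1/2)^2+\delta^2}$ is convex and $1$-Lipschitz. On $|u-1/2|\le(c_6+1)\delta$, its second derivative is at least a positive constant times $1/\delta$. Taylor's formula therefore gives constants $c_8,c_9>0$ with
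\[
\E_t\Delta\varphi(u_t)\ge-c_8\delta^2+c_9\delta\,I(|u_t-1/2|\le c_6\delta).
\]
Since $\varphi$ is bounded, the martingale strong law gives $\nu_j\le c_8\delta/c_9$. By \eqref{eq:loss} and Step 3, $\rho_i=R_-+O(\delta)K$. The last claim now follows from \eqref{eq:exact} and $K\le K^*$.
\end{proof}

For identical agents that each average at least $d$ beliefs, the loss in Theorem~\ref{thm:error} is at most $D/\sqrt{2\epsilon d}$. On complete graphs with equal weights, the error exponent therefore tends to $L$ as $N\to\infty$, at every noise level.

\section{Numerical Examples}

Table~\ref{tab} evaluates the bounds for identical agents. The entries come from the closed-form expressions above, not from simulation. The third column is the lower bound \eqref{eq:homog} for all networks with weights at most $1/2$. It is close to the exact rate \eqref{eq:complete} of one such network, namely two agents with equal weights. At $\epsilon=0.4$, the error probability of most agents in the experiments of \cite{TT}, every network with small enough weights has rates between $0.057$ and $0.059$ bits. The earlier guarantee is $0.029$ bits.

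\begin{table}[h]
\centering
\begin{tabular}{c|ccccc}
$\epsilon$ & $K$ \cite{TT} & $C+g(1,\tfrac12)$ & two agents, exact & $L$ & $U$\\ \hline
0.4 & 0.0290 & 0.0431 & 0.0432 & 0.0573 & 0.0585\\
0.3 & 0.1187 & 0.1702 & 0.1715 & 0.2239 & 0.2445\\
0.2 & 0.2781 & 0.3735 & 0.3811 & 0.4787 & 0.6000\\
0.1 & 0.5310 & 0.6388 & 0.6637 & 0.7705 & 1.2680
\end{tabular}
\caption{Learning rates and bounds for identical agents, in bits per round.}
\label{tab}
\end{table}

\section{Conclusion}

We showed that distributed probabilistic bisection learns strictly faster than the weighted capacity $K$, by an explicit amount. We found the leading-order exponents of the beliefs and of the estimates, both at high noise and on large complete graphs of identical agents. We also proved exponential decay of the MSE. We have not shown that $R_-=R_+$ for a general network at fixed noise, and the upper and lower bounds separate when the noise is low. Closing this gap and finding the best MSE exponent remain open.

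\end{document}
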